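# Nearly Tight Time Bounds for the Exact Log-Rank Test under the Satisfiability Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Survival studies in genomics need log-rank $p$-values that remain accurate far into the tail. Vandin, Papoutsaki, Raphael and Upfal gave an approximation scheme for the permutational $p$-value, derived from an exact recurrence with an exponential bound on its cost. We show how far exact computation can be improved, for $n$ patients with no tied times and a threshold given as part of the input.

The statistic takes at most $\exp((2+o(1))\,n\ln\ln n/\ln n)$ values, and uncensored data with populations in any fixed proportion attain this bound. This is the worst-case cost of the recurrence when equal values are merged.

Our main result is a reduction from satisfiability that turns a formula of size $N$ into a study with only $N(\ln N)^{O(1)}$ patients. Under the Satisfiability Hypothesis of Stearns and Hunt, it follows that no exact algorithm runs in time $O(2^{n^{1-\delta}})$ for any $\delta>0$. This holds even for populations in a fixed proportion with at most 1% censoring. The reduction rests on an expansion property of small multiples of primes, which we prove unconditionally.

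## Introduction

A sequencing study may compare the survival of carriers and non-carriers for thousands of variants, most of them rare. Each comparison must then be made at a very small significance level. Vandin, Papoutsaki, Raphael and Upfal [1] showed that the normal approximation to the log-rank statistic is unreliable in this setting, and advocated its permutational distribution. They gave an exact recurrence for this distribution and rounded it to obtain ExaLT, a fully polynomial time approximation scheme (FPTAS). Their reason for rounding was that the recurrence might meet exponentially many values of the statistic. They also conjectured that the exact problem is #P-complete.

Neither statement determines the cost of an exact answer. The number of values could be far below exponential. A completeness proof with polynomial overhead would be compatible with an algorithm that runs in time $2^{\sqrt n}$. To exclude such an algorithm one needs a reduction that wastes almost no patients.

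There are three obstacles to such a reduction. First, the log-rank scores cannot be chosen freely. They are sums of unit fractions, and the input controls one censoring bit per patient. Second, these fractions cancel through common prime factors of their denominators. The primes below $\sqrt n$ carry only $O(\sqrt n)$ bits, and a denominator contains at most one larger prime. Large primes must therefore interact in some other way, and we use the proximity of their multiples. Third, the resulting graph has to be well connected, although the location of primes in very short intervals is poorly understood.

We overcome these obstacles and reduce a formula of size $N$ to a study with $N(\ln N)^{O(1)}$ patients. Under the Satisfiability Hypothesis [2], exact computation cannot be done in time $O(2^{n^{1-\delta}})$ for any $\delta>0$. In the other direction, we show that the recurrence of [1] never meets exponentially many values. Its worst-case cost is $\exp((2+o(1))\,n\ln\ln n/\ln n)$, with no hypothesis. Thus the recurrence is subexponential and, under the Satisfiability Hypothesis, already has the best possible power of $n$ in its exponent.

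## Materials and Methods

### Background: The Permutational Log-Rank Test

Consider two populations of sizes $n_0$ and $n_1$, with $n=n_0+n_1$. As in [1], there are no tied times. We number the patients from the last observed time to the first, so that $m$ patients are at risk at the time of patient $m$. Let $D\subseteq\{1,\dots,n\}$ be the set of uncensored patients. Let $x_m\in\{0,1\}$ be the population of patient $m$, and put $S_m=x_1+\dots+x_m$. The log-rank statistic is

$$V(\mathbf x)=\sum_{m\in D}\Big(x_m-\frac{S_m}{m}\Big). \tag{1}$$

This is the statistic of [1] with the index reversed. Note that $V(\mathbf 1-\mathbf x)=-V(\mathbf x)$. Under the permutational distribution, $\mathbf x$ is uniform among the vectors with $n_1$ ones.

**Exact $p$-Value Problem:** *Given $n_0$, $n_1$, $D$ and a rational number $v$, compute $\Pr(|V|\ge |v|)$.*

Up to the factor $\binom n{n_1}$, this is the More Extreme Assignments Counting Problem of [1]. All values of $V$ are multiples of $1/Q$, where $Q=\operatorname{lcm}(1,\dots,n)=2^{O(n)}$. We therefore consider thresholds with $O(n)$ bits.

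### Choice of Complexity Assumption

The Satisfiability Hypothesis (SH) of Stearns and Hunt [2] states that, for every $\delta>0$, satisfiability of CNF formulas of length $N$ cannot be decided in time $O(2^{N^{1-\delta}})$. We do not use the stronger Exponential Time Hypothesis, which has recently been reported to be false; see [3]. Our reduction itself is unconditional.

Hardness results are known for problems in which the numbers can be chosen. Permutation $p$-values for the correlation of arbitrary data are #P-hard [4], and $k$-SUM lower bounds have been transferred to general separable statistics on counts [5]. The closest reduction to ours is that of Wojtczak [6], who used prime denominators to prove that subset sum with rational weights is strongly NP-complete. We also use primes to separate constraints, but our weights are dictated by (1) and our denominators must be of nearly linear size. Approximate counting of knapsack solutions has become much faster since [1] appeared [7, 8], but this does not give a subexponential exact algorithm. We know of no published lower bound, and no published subexponential upper bound, for the Exact $p$-Value Problem.

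### Outline of the Reduction

Let $p$ be a large prime whose only uncensored multiples are $2p$ and $3p$. Increasing $S_{2p}$ by 2 has the same effect on $V$ as increasing $S_{3p}$ by 3. Prescribing $V$ therefore ties the counts at two distant positions together. We call such a set of positions a *wire*. Neighboring uncensored positions are also tied together, because $S_m$ and $m-S_m$ are both non-decreasing. This lets one wire pass a truth value to another.

On a logarithmic scale a wire is a translation by $\log(k'/k)$, where $k$ and $k'$ are small integers. We show that these translations define an expanding graph, even when they are available only at multiples of primes. We then route the formula through this graph.

The proof has three ingredients. Lemma 2 shows that no frequency in the relevant range is nearly invariant under all of the translations. It combines the pigeonhole construction for Tarry's problem [9] with Markov's inequality for polynomials. Lemma 3 supplies the primes. It adapts the work of Wolke [10] and Harman [11] on almost primes in short intervals, with frequencies split as by Matomäki and Radziwiłł [12] and Teräväinen [13]. Lemma 5 does the routing. It is a variant of a result of Krivelevich and Nenadov [14, Theorem 8.1]; see also [15]. Complete proofs are in the Supplementary Information.

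## Results

### Lower Bound for All Exact Algorithms

The *size* of a CNF formula is its number of literal occurrences.

**Theorem 1.** *There is a deterministic polynomial time algorithm with the following property. Its input is a CNF formula of sufficiently large size $N$ and any two integers $n_0,n_1\ge N(\ln N)^{5000}$, written in unary. Its output is a set $D\subseteq\{1,\dots,n\}$ and a multiple $v$ of $1/Q$, with $O(n)$ bits, such that the formula is satisfiable if and only if $\Pr(|V|=|v|)>0$. The fraction of censored patients tends to $0$ as $N\to\infty$.*

**Corollary.**

1. *If the Exact $p$-Value Problem can be solved in time $2^{O(n/(\ln n)^A)}$ for a constant $A$, then satisfiability of formulas of size $N$ can be decided in time $2^{O(N/(\ln N)^{A-5000})}$.*
2. *Assume SH, and fix $\theta,\delta\in(0,1)$. The problem cannot be solved in time $O(2^{n_1^{1-\delta}})$ on instances with $n_1=\lfloor\theta n\rfloor$ and at most 1% censoring. The same is true with $n_1=\lfloor n^\theta\rfloor$.*
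3. *Assume SH, and fix $\delta\in(0,1)$. No algorithm approximates the $p$-value within a factor $1+\varepsilon$, for every given $\varepsilon\in(0,1)$, in time $n^{O(1)}\exp((\ln(1/\varepsilon))^{1-\delta})$.*

*Proof.* We have $\Pr(|V|=|v|)=\Pr(|V|\ge|v|)-\Pr(|V|\ge|v|+1/Q)$, so two $p$-values decide the formula. For part 1, take $n_0=n_1=\lceil N(\ln N)^{5000}\rceil$. For part 2, take the least $n$ for which Theorem 1 applies. Then $n=N^{O(1)}$ and $n_1=N^{1+o(1)}$. For part 3, take $\varepsilon=2^{-n-2}$. Multiplying the estimate by $\binom n{n_1}$ and rounding gives the exact count, contrary to part 2. ∎

When $n_1=\lfloor n^\theta\rfloor$, complete enumeration takes time $2^{n_1^{1+o(1)}}$. Part 2 shows that, under SH, this power of $n_1$ is optimal for such unbalanced populations.

### Size of the Exact Distribution

**Theorem 2.** *For all population sizes and all censoring patterns, $V$ takes at most*

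$$\exp\Big((2+o(1))\frac{n\ln\ln n}{\ln n}\Big) \tag{2}$$

*distinct values. If there is no censoring and $n_1=\lfloor\theta n\rfloor$ for a fixed $\theta\in(0,1)$, the number of distinct values has the form (2).*

The recurrence of [1] stores step functions that jump only at values of the statistic accumulated over the first $t$ events. This partial statistic is an instance of (1) in which all later events are censored. If equal values are merged, each step combines polynomially many lists of length at most (2), whose entries have polynomially many bits. The last step gives the distribution of $V$. Hence (2) is the worst-case time and space of the recurrence, and no algorithm that lists the distribution can improve the constant 2.

The use of large prime factors to count sums of unit fractions goes back to Bleicher and Erdős [16], who studied subsums of the harmonic series; see [17] for recent progress. In (1) the numerators are unbounded but vary slowly, and this leads to a different order of growth.

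## Discussion

We have determined the cost of the exact recurrence of [1], including the constant in its exponent. Under SH, no other algorithm lowers the power of $n$ in that exponent. Under the same hypothesis, the polynomial dependence of ExaLT on $1/\varepsilon$ cannot be reduced to $\exp((\ln(1/\varepsilon))^{1-\delta})$. These results support the decision in [1] to approximate with a guarantee.

The bounds are asymptotic and concern the worst case. We have not optimized the exponent 5000, and Theorem 1 says nothing about cohorts of present-day size. As in the counting problem of [1], the threshold is an input and need not be the statistic of a known labeling. The instances in Theorem 1 have a vanishing fraction of censored patients, but they do have some. Finally, Theorem 1 gives NP-hardness under Turing reductions. It does not address #P-completeness.

---

# Supplementary Information

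## Background

We write $\mathbb T=\mathbb R/\mathbb Z$, and $\|y\|$ for the distance from $y$ to the nearest integer. The notation $f\ll g$ means $f=O(g)$. The Fourier coefficients of a measure on $\mathbb T$ are $\hat\nu(k)=\int e^{-2\pi ik\xi}\,d\nu(\xi)$. We use the prime number theorem, the estimates of Mertens, and the following standard results.

**Markov's inequality.** A real polynomial $P$ of degree at most $r$ satisfies $\max_I|P'|\le 2r^2|I|^{-1}\max_I|P|$ on any closed interval $I$.

**Large sieve** [18, Chapter 7]. If the points $\xi_j\in\mathbb T$ are at mutual distance at least $\delta$, then

$$\sum_{|k|\le T}\Big|\sum_j a_je^{-2\pi ik\xi_j}\Big|^2\le(2T+1+\delta^{-1})\sum_j|a_j|^2 .$$

**Zeros of the zeta function.** Let $\rho=\beta+i\gamma$ run over the non-trivial zeros, with multiplicity.

- (Z1) There are $O(\ln(|t|+2))$ zeros with $|\gamma-t|\le1$, and $(\zeta'/\zeta)(-\tfrac12+it)\ll\ln(|t|+2)$ [18, Chapter 5].
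- (Z2) For large $T$, every zero with $|\gamma|\le T$ has $1-\beta\gg(\ln T)^{-2/3}(\ln\ln T)^{-1/3}$ (Vinogradov and Korobov; [18, Chapter 8]).
- (Z3) Uniformly for $3/4\le\sigma\le1$, there are $\ll T^{3(1-\sigma)/(3\sigma-1)}(\ln T)^{O(1)}$ zeros with $\beta\ge\sigma$ and $|\gamma|\le T$ (Huxley [19]).

**Upper bound sieve** [20, Theorem 2.3]. Let $a_1,a_2,b_1,b_2$ be integers with $E=|a_1a_2(a_1b_2-a_2b_1)|\ne0$. Among $J\ge2$ consecutive integers $j$, the number for which $a_1j+b_1$ and $a_2j+b_2$ are both prime is $\ll(E/\varphi(E))^2J/\ln^2J$.

## Encoding Constraints by Censoring

A *network* consists of a finite set $C$ of positive integers, called *ports*, a partition of $C$ into *wires* of at most three ports, and a set of *arrows*. Each arrow joins two consecutive elements of $C$, in either direction, and each such pair has at most one arrow. A *solution* is a vector $z\in\mathbb Z^C$ such that

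- $\sum_{m\in e}z_m=1$ for each wire $e$;
- $z_a\ge1$ implies $z_b\ge1$ for each arrow $a\to b$.

For a wire $e$ let $d_e$ be the greatest common divisor of its ports, and put $J_m=m/d_e$ for $m\in e$. The network is *admissible* if there are positive integers $U\le G$ and $Y$ with the following properties.

- (A1) For each wire $e$, the numbers $J_m$ with $m\in e$ are pairwise coprime and at most $U$.
- (A2) Each $d_e$ has a prime factor $p_e\ge Y$ that divides no port outside $e$.
- (A3) Distinct elements of $C\cup\{0\}$ differ by more than $2U$. Ports joined by an arrow differ by at most $G$.
- (A4) $4U^2G(|C|+1)<Y$.

**Lemma 1.** *Consider admissible networks and sizes $n_0\ge n_1$ such that $\max C\to\infty$ and $n_1/\max C\to\infty$. In polynomial time one can compute a set $D$ with $|D|=(1-o(1))n$, and a multiple $v$ of $1/Q$ with $|v|\le2n$, such that:*

1. *if the network has a solution in $\{0,1\}^C$, then $V(\mathbf x)=v$ for some $\mathbf x$ with $n_1$ ones;*
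2. *if $V(\mathbf x)=v$ for some $\mathbf x\in\{0,1\}^n$, with any number of ones, then the network has a solution.*

*Proof.* Let $q_1$ be the least prime above $\max C+2U$, so that $q_1=O(\max C)$. Let $q_2$ be the largest prime at most $n_1$, and $q_3$ the largest prime at most $q_2+n_0-q_1$. By the prime number theorem $q_2\sim n_1$ and $q_3\sim n$. In particular $q_1<q_2<q_3\le n$. Put

$$D=C\cup\{q_1,q_2,q_3\}\cup\{m:\ q_1<m<q_3,\ q_1\nmid m,\ q_2\nmid m\}.$$

At most $q_1+(n-q_3)+2n/q_1=o(n)$ patients are censored.

We define reference values $s_m$ for the counts $S_m$. Let $s_0=0$. For consecutive elements $m<m'$ of $\{0\}\cup C\cup\{q_1\}$, let

$$s_{m'}-s_m=\begin{cases}J_m-1&\text{if } m\to m',\\ m'-m-J_{m'}&\text{if } m'\to m,\\ U&\text{otherwise.}\end{cases}$$

Each increment lies between $0$ and $\min(G,m'-m-1)$, and the last equals $U$. Hence $U\le s_{q_1}\le G(|C|+1)$ and $s_{q_1}<q_1$.

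For $q_1<m\le q_3$ put $s_m=s_{q_1}+\min(m,q_2)-q_1$. Then $0<s_{q_i}<q_i$ for $i=1,2,3$. Let $\bar x_m=1$ for $q_1<m\le q_2$, and $\bar x_m=0$ otherwise. Define

$$v=\sum_{m\in D}\Big(\bar x_m-\frac{s_m}m\Big)-\sum_e\frac1{d_e}.$$

This is a multiple of $1/Q$ of absolute value at most $2n$. With $y_m=S_m-s_m$ we have

$$V(\mathbf x)-v=\sum_{m\in D}(x_m-\bar x_m)-\sum_{m\in D}\frac{y_m}{m}+\sum_e\frac1{d_e}. \tag{3}$$

For consecutive $m<m'$ as above, call $S_{m'}-S_m$ and $m'-m-1-(S_{m'}-S_m)$ the two *slacks* of the pair. Suppose that the pair carries an arrow $a\to b$, and that $y_a=J_az_a$ and $y_b=J_bz_b$. For either direction of the arrow, one of the slacks then equals

$$J_a-1-J_az_a+J_bz_b. \tag{4}$$

*Part 1.* Let $z$ be a solution in $\{0,1\}^C$. Prescribe $S_m=s_m+J_mz_m$ on $C$, and $S_{q_1}=s_{q_1}$. For a pair with an arrow, (4) lies in $[0,2U]$. For any other pair the first slack lies in $[0,2U]$. The two slacks sum to $m'-m-1\ge2U$, so both are non-negative. The prescribed counts can therefore be realized with $x_m=0$ on $C\cup\{q_1\}$.

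Set $x_m=\bar x_m$ for $q_1<m\le q_3$. So far we have used at most $q_2\le n_1$ ones and at most $q_1+q_3-q_2\le n_0$ zeros. Fill the remaining positions so that there are $n_1$ ones in total. Each wire has $\sum_{m\in e}y_m/m=1/d_e$, so (3) vanishes.

*Part 2.* Suppose that (3) vanishes. The prime $q_i$ divides exactly one denominator in (3), so $q_i\mid y_{q_i}$. Since $|y_{q_i}|<q_i$, we get $y_{q_i}=0$. Thus $S_{q_2}-S_{q_1}=q_2-q_1$ and $S_{q_3}=S_{q_2}$. This forces $x_m=\bar x_m$ and $y_m=0$ for $q_1<m\le q_3$. What remains of (3) is

$$\sum_{m\in C\cup\{q_1\}}x_m=\sum_e\frac1{d_e}\Big(\sum_{m\in e}\frac{y_m}{J_m}-1\Big). \tag{5}$$

For $m\in C$, both $S_m$ and $s_m$ lie in $[0,s_{q_1}]$. Multiply the bracket for $e$ in (5) by $\prod_{m\in e}J_m$. The result is an integer $I_e$ with

$$|I_e|\le3U^2s_{q_1}+U^3\le4U^2s_{q_1}<Y.$$

By (A2), $p_e$ divides $d_e$ and divides no denominator belonging to another wire. Hence $p_e\mid I_e$, and so $I_e=0$. By (A1) it follows that $J_m\mid y_m$. The integers $z_m=y_m/J_m$ sum to 1 on each wire.

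Now (5) gives $x_m=0$ on $C\cup\{q_1\}$, so all slacks are non-negative. The quantity (4) is negative when $z_a\ge1$ and $z_b\le0$. Thus $z$ respects every arrow. ∎

## An Expanding Graph on Multiples of Primes

### Logarithms of small integers

**Lemma 2.** *For every sufficiently large integer $r$ and every real $t\in[1,2^r]$, there is a positive integer $a\le r^{11}$ with $\|t\ln a\|>r^{-4}$.*

*Proof.* Suppose not, and put $H=r^3$. To each subset of $\{0,\dots,H-1\}$ attach its power sums of degrees $0,\dots,r-1$. There are at most $(H^r+1)^r<2^H$ possible vectors, so two subsets have the same one. Their difference gives coefficients $\epsilon_h\in\{-1,0,1\}$, not all zero, with

$$\sum_{0\le h<H}\epsilon_hh^j=0\qquad(0\le j<r). \tag{6}$$

Translation preserves (6), so we may assume that $\epsilon_0\ne0$. For $y>0$ define

$$F(y)=t\sum_h\epsilon_h\ln(y+h).$$

Let $\Gamma$ be the set of multiples of $r^{-7}$ in $[r^{-4},9H]$. For $y\in\Gamma$, the numbers $r^7(y+h)$ are positive integers at most $r^{11}$. Since $\sum_h\epsilon_h=0$, the factor $r^7$ may be inserted in every logarithm. Our supposition then gives

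$$\|F(y)\|\le Hr^{-4}=1/r\qquad(y\in\Gamma). \tag{7}$$

We claim that $|F(y)|\le1/r$ on all of $\Gamma$. For $|w|\le1/8$, the terms of degree at least $r$ in the series for $\ln(1+w)$ have total size at most $8^{-r}$. Also $tH8^{-r}\le1/r$. Taking $w=h/y$ and using (6) proves the claim for $y\ge8H$.

If the claim fails, let $y_0<8H$ be the largest point of $\Gamma$ at which it fails, and put $I=[y_0,9y_0/8]$. Taking $w=(y-y_0)/(y_0+h)$ gives a polynomial $P$ of degree less than $r$ with $|F-P|\le1/r$ on $I$. Let $B=\max_I|P|$. Since $|I|\ge r^{-4}/8$, Markov's inequality gives $|P'|\le16r^6B$ on $I$.

Every point of $I$ is within $r^{-7}$ of a point of $(\Gamma\cap I)\setminus\{y_0\}$, and $|P|\le2/r$ at such points. Therefore $B\le2/r+16B/r$, and so $B\le3/r$. It follows that $|F(y_0)|\le4/r<1/2$. By (7), $|F(y_0)|\le1/r$. This contradiction proves the claim.

Finally take $y=r^{-4}$. Both $y$ and $2y$ lie in $\Gamma$. Separating the term $h=0$ gives

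$$|F(2y)-F(y)|\ge t(\ln2-Hy)\ge\ln2-1/r>2/r,$$

which contradicts the claim. ∎

### Finding primes

For the rest of the proof of Theorem 1, $L$ is a sufficiently large integer and $Y=2^L$. Logarithms to base 2 are read modulo 1 when they denote points of $\mathbb T$.

**Lemma 3.** *Let $E\subseteq\mathbb T$ be a union of at most $YL^{-24}$ arcs, of total measure at least $L^{-22}$. There is a positive integer $b\le L^{500}$ such that at least $YL^{-24}$ primes $p\in[Y,4Y]$ satisfy $\log_2(bp)\in E$.*

*Proof.* Put $P=L^{500}$ and $T=Y^{1.05}$. Let $\mu$ be the uniform probability measure on the points $\log_2b$, where $b\le P$ is an odd prime. There are at least $P/L$ such primes.

Fix a smooth function $\phi\ge0$, supported in $[0,2]$, with $\sum_{j\in\mathbb Z}\phi(\xi+j)=1$ for all $\xi$. Put $W(x)=\phi(\log_2x)/\ln2$. Let $\nu$ be the measure with mass $W(p/Y)(\ln p)/p$ at $\log_2p$, for each prime $p$. Only primes in $[Y,4Y]$ contribute, and each has mass $O(L/Y)$.

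Let $\omega(\xi)=Y\omega_0(Y\xi)$, regarded as a function on $\mathbb T$, where $\omega_0$ is a fixed smooth probability density supported in $[-1,1]$. We will show that $g=\mu*\nu*\omega$ satisfies

$$\int_{\mathbb T}|g-1|^2\ll L^{-46}. \tag{8}$$

*Large coefficients of $\mu$.* Let $\mathcal K=\{k:|k|\le T,\ |\hat\mu(k)|>L^{-24}\}$. This set contains 0. Put $j=\lfloor\ln T/\ln P\rfloor\le L$.

The $j$-fold convolution of $\mu$ is supported on points $\log_2m$ with $m\le T$ odd. These points are $1/T$-separated in $\mathbb T$, as one sees by multiplying each $m$ by a power of 2 to obtain distinct integers in $(T/2,T]$. By unique factorization, each atom has mass at most $j!(L/P)^j\le(L^2/P)^j$. The large sieve gives

$$|\mathcal K|L^{-48j}\le\sum_{|k|\le T}|\hat\mu(k)|^{2j}\le4T(L^2/P)^j .$$

Since $P^j\ge T/P$, we obtain

$$|\mathcal K|\le4TP^{-0.9j}\le4PT^{0.1}\le Y^{0.11}. \tag{9}$$

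*Coefficients of $\nu$ on $\mathcal K$.* Let $t_k=2\pi k/\ln2$ and $\widetilde W(s)=\int_0^\infty W(x)x^{s-1}dx$. The function $\widetilde W$ is entire and decays rapidly in vertical strips. By the choice of $\phi$, we have $\widetilde W(-it_k)=1_{k=0}$. Mellin inversion gives

$$\sum_m\frac{\Lambda(m)}{m^{1+it_k}}W(m/Y)=-\frac1{2\pi i}\int_{\Re s=1}\frac{\zeta'}{\zeta}(1+it_k+s)\,\widetilde W(s)Y^s\,ds .$$

Move the line to $\Re s=-3/2$ and discard the proper prime powers. For $|k|\le T$ this yields

$$\hat\nu(k)=1_{k=0}-\sum_\rho\widetilde W(\rho-1-it_k)\,Y^{\rho-1-it_k}+O(Y^{-1/2}L).$$

The term of a zero $\rho$ is $O(Y^{\beta-1}(1+|\gamma-t_k|)^{-2})$. By (Z1), the zeros with $\beta<0.9$ or $|\gamma|>20T$ contribute $O(Y^{-0.1}L)$. Let $Z$ be the set of the other zeros. The Cauchy–Schwarz inequality and (Z1) give

$$|\hat\nu(k)-1_{k=0}|^2\ll Y^{-0.2}L^2+L\sum_{\rho\in Z}\frac{Y^{2\beta-2}}{(1+|\gamma-t_k|)^2}. \tag{10}$$

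By (Z3), for $\sigma\ge0.9$ at most $Y^{1.9(1-\sigma)}L^{O(1)}$ zeros in $Z$ have $\beta\ge\sigma$, since $1.05\cdot3/1.7<1.9$. By (Z2), all zeros in $Z$ have $\beta\le1-L^{-0.7}$. Dividing the range of $\beta$ into intervals of length $1/L$, we find

$$\sum_{\rho\in Z}Y^{2\beta-2}\ll L^{O(1)}2^{-0.1L^{0.3}}.$$

Now sum (10) over $\mathcal K$. Using (9) and $\sum_k(1+|\gamma-t_k|)^{-2}\ll1$, we get

$$\sum_{k\in\mathcal K}|\hat\nu(k)-1_{k=0}|^2\ll L^{-46}. \tag{11}$$

*The other frequencies.* An arc of length $2/Y$ contains $O(1)$ atoms of $\nu$, so $\nu*\omega\ll L$ everywhere. By Parseval's identity,

$$\sum_{|k|\le T,\ k\notin\mathcal K}|\hat g(k)|^2\le L^{-48}\sum_k|\hat\nu(k)\hat\omega(k)|^2\ll L^{-46}.$$

For $|k|>T$ we use $|\hat\nu(k)|\le\hat\nu(0)\ll1$ and $\hat\omega(k)\ll(Y/|k|)^{20}$. These frequencies contribute $O(Y^{40}T^{-39})=O(Y^{-0.95})$. Together with (11), this proves (8).

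*Conclusion.* Remove a length $1/Y$ from both ends of each arc of $E$, and call the remaining set $E'$. By (8),

$$(\mu*\nu)(E)\ge\int_{E'}g\ge L^{-22}-2L^{-24}-O(L^{-23})\ge L^{-22}/2 .$$

Hence $\nu(E-\log_2b)\ge L^{-22}/2$ for some $b\le P$. Each prime has mass $O(L/Y)$, so this set contains the points of $\gg YL^{-23}$ primes. ∎

### The graph

Put $K=L^{512}$ and $M=\lfloor Y/K^3\rfloor$. The *cell* of a positive integer $w$ is

$$\operatorname{cell}(w)=\lfloor M\log_2w\rfloor\bmod M\in\{0,\dots,M-1\}.$$

It can be computed exactly from the binary length of $w^M$.

A *link* is a quadruple $(k,k',u,u')$, where $1\le k,k'\le K$ are integers and $u,u'$ are cells. A prime $p\in[Y,4Y]$ *belongs* to this link if $\operatorname{cell}(kp)=u$ and $\operatorname{cell}(k'p)=u'$. The link is *heavy* if at least $LK^2$ primes belong to it.

Let $\mathcal G$ be the graph on the cells in which distinct $u,u'$ are adjacent when some link $(k,k',u,u')$ is heavy. In that case the *loop* $(k,k,u,u)$ is also heavy. For a set $A$ of vertices, let $\partial A$ be the set of its neighbors outside $A$.

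Each prime belongs to $K^2$ links, so any $s$ heavy links contain at least $sL$ primes between them. By Hall's theorem we can *reserve* $L$ of its own primes for each heavy link, with no prime reserved twice. The graph and the reservations can be computed in time polynomial in $Y$.

**Lemma 4.** *If $M/4\le|A|\le3M/4$, then $|\partial A|\ge ML^{-25}$.*

*Proof.* Let $f$ be the indicator function of $\bigcup_{u\in A}[u/M,(u+1)/M)$. Its variance is at least $3/16$, and $|\hat f(k)|\le M/|k|$. Thus

$$\sum_{0<|k|\le Y^3}|\hat f(k)|^2\ge1/8 .$$

For each such $k$, apply Lemma 2 with $r=4L$ and $t=|k|/\ln2$. It gives an integer $a\le L^{12}$ with $\|k\log_2a\|\ge L^{-5}$.

Let $E_a=\{\xi:f(\xi+\log_2a)\ne f(\xi)\}$. By Parseval's identity and the inequality $|e^{2\pi iy}-1|\ge4\|y\|$,

$$\sum_{a\le L^{12}}|E_a|=\sum_k|\hat f(k)|^2\sum_{a\le L^{12}}|e^{2\pi ik\log_2a}-1|^2\ge2L^{-10}.$$

Fix $a\le L^{12}$ with $|E_a|\ge L^{-22}$. The points $u/M$ and $u/M-\log_2a$ cut $\mathbb T$ into at most $2M$ arcs, and $E_a$ is a union of some of them. Lemma 3 gives $b\le L^{500}$ and at least $YL^{-24}$ primes $p\in[Y,4Y]$ for which exactly one of $\operatorname{cell}(bp)$ and $\operatorname{cell}(abp)$ lies in $A$.

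These primes belong to at most $2M$ links of the form $(b,ab,u,u')$. The links that are not heavy account for at most $2MLK^2\le YL^{-24}/2$ of the primes. For each remaining prime, one of the two cells lies in $\partial A$. A given cell arises in this way from $O(Y/M)$ integers in $[Y,4Y]$. Hence $|\partial A|\gg ML^{-24}$. ∎

## Embedding a Formula

### Routing

We include a proof of the following variant of [14, Theorem 8.1], since we know expansion only for large sets.

**Lemma 5.** *Let $0<\alpha\le1$ and let $M$ be sufficiently large. Suppose that a graph on $M$ vertices has $|\partial A|\ge\alpha M$ whenever $M/4\le|A|\le3M/4$. Let $\mathcal H$ be a graph of maximum degree at most 3 with at most $\alpha^2M/(30\ln M)$ vertices. In polynomial time one can find disjoint non-empty connected sets $B_i$, one for each vertex $i$ of $\mathcal H$, with $|B_i|\le13\alpha^{-1}\ln M$ and with an edge between $B_i$ and $B_j$ for each edge $ij$ of $\mathcal H$.*

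*Proof.* Put $r=\lceil3\alpha^{-1}\ln M\rceil$. We maintain a partition of the vertices into a discarded set $A$, a free set $R$, and sets $B_i$ with the required properties for an induced subgraph of $\mathcal H$. Initially all vertices are free. While some vertex $i$ of $\mathcal H$ has no set, we perform the first applicable step below.

1. If a neighbor $j$ of $i$ has a set $B_j$ with no neighbor in $R$, discard $B_j$.
2. Choose a free neighbor of $B_j$ for each neighbor $j$ of $i$ that has a set. If there is no such $j$, choose any one free vertex. Suppose that all chosen vertices are within distance $2r$ of the first, in the subgraph induced by $R$. Let $B_i$ be the union of shortest paths from the first to each of them. It has at most $4r+1\le13\alpha^{-1}\ln M$ vertices.
3. Otherwise two balls of radius $r$ in that subgraph are disjoint, and one of them has at most $M/2$ vertices. Since $(1+\alpha/2)^r>M$, some concentric ball $Z$ inside it has $|\partial Z\cap R|\le\alpha|Z|/2$. Discard $Z$.

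Each step preserves the inequality $|\partial A\cap R|\le\alpha|A|/2$ and discards at most $M/2$ vertices. The sets $B_i$ contain at most $13\alpha M/30$ vertices in total. If $|A|$ ever reached $M/4$, then at the first such moment we would have $|A|\le3M/4$ and

$$|\partial A|\le3\alpha M/8+13\alpha M/30<\alpha M,$$

contrary to the hypothesis. So $|A|<M/4$ throughout, and $R$ is never empty. Each step enlarges $A$ or shrinks $R$. Since $A$ never shrinks and $R$ never grows, the process ends within $2M$ steps. ∎

### Construction of the network

Take a formula of size $N$, which we may assume has no empty clause. Split long clauses in the usual way. Then replace the occurrences of each repeated variable by fresh variables joined in a cycle of implications [21]. The result is an equisatisfiable formula of size $O(N)$. Each clause has at most three literals, on distinct variables, and each variable occurs between one and three times. Let $\mathcal H$ be the incidence graph of its variables and clauses.

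Let $L$ be the least positive integer with $2^L\ge NL^{4096}$. Then $L\sim\log_2N$ and $NK^8\le Y\le2NK^8$. By Lemma 4, we can apply Lemma 5 to $\mathcal G$ and $\mathcal H$ with $\alpha=L^{-25}$. Choose a *root* cell in each set $B_i$.

**Wires and junctions.** We first describe the ports abstractly. They are grouped into *junctions*, and each junction is attached to a cell.

- For each variable, create two junctions at its root and a wire with one port in each. These are the *literal ports* of the variable and of its negation.
- For each clause, create one junction per literal at its root and a wire with one port in each. These ports are the *selectors* of the occurrences.
- For each occurrence of a literal in a clause, take a simple path from the root of the clause to the root of the variable, inside the union of their two sets. If the path has an odd number of steps, repeat its first cell. Call the resulting sequence $u_0,\dots,u_{2s}$. Junction $0$ is that of the selector, and junction $2s$ is that of the literal port. For $0<i<2s$, create a new junction $i$ at $u_i$. For $1\le i\le2s$, create wire $i$, with an *entry* port in junction $i-1$ and an *exit* port in junction $i$.

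There are $O(NL^{26})$ ports. A junction has at most four of them. A cell lies on at most three paths, so it has $O(1)$ junctions.

Assign a heavy link to each wire. A wire between distinct cells $u,u'$ receives a link $(k,k',u,u')$, and its ports receive the *multipliers* $k$ and $k'$ respectively. A wire within one cell $u$ receives a loop $(k,k,u,u)$, and all its ports receive the multiplier $k$. A heavy loop exists because $u$ is not isolated in $\mathcal G$. Each link is assigned to $O(1)$ wires.

**Positions of the ports.** Color the junctions greedily so that two junctions have different colors whenever they share a cell or a wire. An absolute constant number $\chi$ of colors suffices. Fix primes $\lambda_1,\dots,\lambda_\chi$ with $\lambda_{i+1}>3\lambda_i$. Let $X$ be the power of 2 in $(4KY,8KY]$, and put

$$U=16\lambda_\chi K,\qquad G=2UK^3.$$

To a junction with cell $u$ and color $i$, assign the interval

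$$\big[\lambda_iX2^{u/M},\ \lambda_iX2^{(u+1)/M}\big).$$

These intervals are disjoint. Their lengths lie between $X/(2M)>2U$ and $2\lambda_\chi X/M\le G$. Intervals of different colors are at distance at least $X$.

For a positive integer $w<X$, let $\langle w\rangle$ be the unique number of the form $2^jw$ in $[X,2X)$. We process the wires one at a time. For a wire $e$ we choose an unused prime $p_e$ reserved for its link. A port of $e$ with multiplier $k$, in a junction of color $i$, is placed at

$$\lambda_i\langle kp_e\rangle .$$

By the definition of a link, this number lies in the interval of the junction. It equals $p_e$ times an integer at most $2\lambda_\chi X/Y\le U$.

We choose $p_e$ so that the new ports are at distance more than $2U$ from all earlier ones. To see that this is possible, note that a new port can conflict only with the $O(1)$ ports in its own interval and the two adjoining ones. For fixed $k$, the values $\langle kp\rangle$ for primes $p\in[Y,4Y]$ are distinct multiples of a common integer $2^jk\ge X/(4Y)>K$. Each possible conflict therefore excludes at most $4U/K+1=O(1)$ primes. Only $O(1)$ of the $L$ reserved primes have been used, so a choice remains. Ports of the same wire have different colors and are far apart.

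**Arrows.** The ports of a junction are consecutive in the set $C$ of all ports. We add arrows only within junctions.

- At junction $0$ of a path, an arrow goes from the selector to the entry of wire 1.
- At junction $i$ of a path, for $0<i<2s$, an arrow joins the exit of wire $i$ and the entry of wire $i+1$. It points to the entry when $i$ is even, and to the exit when $i$ is odd.
- At the junction of a literal port, each two consecutive ports are joined by an arrow that points toward the literal port.

**Lemma 6.** *The network is admissible. If the formula is satisfiable, the network has a solution in $\{0,1\}^C$. If the network has a solution in $\mathbb Z^C$, the formula is satisfiable.*

*Proof.* Since $p_e\mid d_e$, we have $J_m\le m/p_e\le U$. Pairwise coprimality is automatic for a wire with at most two ports. For a wire with three ports, the numbers $J_m$ are three distinct primes $\lambda_i$. This proves (A1). The primes $p_e$ are distinct and exceed $U$, which gives (A2). The placement gives (A3). Finally,

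$$4U^2G(|C|+1)\ll K^6NL^{26}\le YL^{26}/K^2,$$

which gives (A4).

Suppose that the formula is satisfiable, and fix a satisfying assignment. Give each literal port the truth value of its literal. In each clause, give the value 1 to the selector of one true literal and 0 to the other selectors. On a path to a literal of truth value $\tau$, give the entry and exit the values $(\tau,1-\tau)$ on odd wires and $(1-\tau,\tau)$ on even wires. Every wire sums to 1. Every arrow joins equal values, except possibly an arrow from a selector, and a selector has value at most $\tau$. This is a solution.

Conversely, take an integer solution. Call a port *high* if its value is at least 1, and *low* otherwise. A wire with two ports has exactly one high port. The high literal ports therefore define a truth assignment. Every clause has a high selector, because its selectors sum to 1.

Follow the path of such a selector. The entry of wire 1 is high, so its exit is low. The arrow at junction 1 forces the entry of wire 2 to be low, so its exit is high. Repeating this argument shows that the exit of wire $2s$ is high. The arrows in the last junction then make the literal port high. Thus every clause contains a true literal. ∎

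**Proof of Theorem 1.** Exchanging the populations does not change the distribution of $|V|$, so assume that $n_0\ge n_1$. The network is constructed in polynomial time, and

$$N\le\max C\ll KY\ll NL^{4608}.$$

Hence $\max C\to\infty$ and $n_1/\max C\to\infty$. Lemma 1 supplies $D$ and $v$, with $o(n)$ censored patients.

If the formula is satisfiable, Lemmas 6 and 1 give a vector with $n_1$ ones and $V(\mathbf x)=v$. Conversely, suppose that $|V(\mathbf x)|=|v|$. Then $V(\mathbf x)=v$ or $V(\mathbf 1-\mathbf x)=v$. Part 2 of Lemma 1 applies in either case, and the formula is satisfiable by Lemma 6. ∎

## Counting the Values of the Statistic

**Proof of Theorem 2.** Put $\ell=\ln n$ and $\Phi=n\ln\ell/\ell$.

**Upper bound.** Call a prime *large* if it exceeds $n/\ell$. An integer $m\le n$ has at most one large prime factor, counted with multiplicity. We can thus write

$$V=\sum_{m\in D}x_m-R-\sum_{p\le n\text{ large}}\frac{T_p}p,\qquad T_p=\sum_{k:\ kp\in D}\frac{S_{kp}}k,$$

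where $R$ is the sum of the terms $S_m/m$ over those $m\in D$ with no large prime factor.

The first sum has at most $n+1$ values. The number $R$ lies in $[0,n]$, and all its values have a common denominator at most $n^{\pi(n/\ell)}=e^{O(n/\ell)}$. So $R$ has $e^{O(n/\ell)}$ values.

Let $B=\lceil\ell\ln\ell\rceil$, and fix $S_m$ at all multiples of $B$. There are at most $(B+1)^{n/B}=e^{O(n/\ell)}$ ways to do so. Every $S_m$ now lies in a known interval of length $B$. Hence $T_p$ lies in a known interval of length $B(1+\ln\ell)$. It is also a multiple of $e^{-\psi(n/p)}$, where $e^{\psi(y)}=\operatorname{lcm}(1,\dots,\lfloor y\rfloor)$ and $\psi(y)=\sum_{d\le y}\Lambda(d)$. The logarithm of the number of possible vectors $(T_p)$ is therefore at most

$$\pi(n)\ln\big(B(2+\ln\ell)\big)+\sum_{d\le\ell}\Lambda(d)\,\pi(n/d).$$

By the prime number theorem and the estimate $\sum_{d\le\ell}\Lambda(d)/d=\ln\ell+O(1)$, each of the two terms is $(1+o(1))\Phi$. Since $n/\ell=o(\Phi)$, the upper bound follows.

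**Lower bound.** Let $D=\{1,\dots,n\}$ and $g=\lfloor\ell/(\ln\ell)^3\rfloor$. Let $\mathcal M$ be the set of integers $kp\le n$ with $p>n/g$ prime. This representation is unique and has $k<g$. Moreover $|\mathcal M|=O(\Phi)$.

Define $w(kp)=g$ if $k=1$, $w(kp)=k$ if $k$ is prime, and $w(kp)=1$ otherwise. Then

$$\sum_{m\in\mathcal M}\ln w(m)=\pi(n)\ln g+\sum_{k<g\text{ prime}}\pi(n/k)\ln k-O(g\,\pi(n/g))=(2+o(1))\Phi. \tag{12}$$

Call $m\in\mathcal M$ *isolated* if $m\le n-g$ and no other element of $\mathcal M$ is within $2g$ of it. To count the other elements, fix $k,k'<g$ and $0<|h|\le2g$, and put $d=\gcd(k,k')$. The equation $kp-k'p'=h$ requires $d\mid h$. Its integer solutions have the form

$$p=p_0+(k'/d)j,\qquad p'=p_0'+(k/d)j,$$

and the condition $1\le kp\le n$ confines $j$ to an interval of length at most $nd/(kk')$. The upper bound sieve applies with $0<E\le2g^3$, so that $E/\varphi(E)\ll\ln\ln\ell$. The number of elements that are not isolated is thus

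$$\ll g+\sum_{k,k'<g}\frac gd\cdot\frac{nd\,(\ln\ln\ell)^2}{kk'\ell^2}\ll\frac n\ell\cdot\frac{(\ln\ln\ell)^2}{\ln\ell}=o(n/\ell).$$

They contribute $o(\Phi)$ to (12).

For each isolated $m$, choose $y_m\in\{0,\dots,w(m)-1\}$. Put $y_m$ ones in $(m-g,m]$ and $g-y_m$ ones in $(m,m+g]$, with zeros in the rest of these two intervals. The windows $(m-g,m+g]$ are disjoint and cover $O(g\Phi)=o(n)$ positions. Fill the other positions in one fixed way that brings the number of ones to $\lfloor\theta n\rfloor$. Each window contains exactly $g$ ones and only one element of $\mathcal M$. Consequently $S_m-y_m$ is independent of the choices when $m$ is isolated, and so is $S_m$ for every other $m\in\mathcal M$.

Suppose that two choices give the same value of $V$, and let $\Delta_m$ be the difference of their counts $S_m$. Then $\sum_m\Delta_m/m=0$. For a prime $p$ with $n/g<p\le n$, consider

$$\Delta_p+\sum_{k\le n/p,\ k\text{ prime}}\frac{\Delta_{kp}}k. \tag{13}$$

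The other multiples $m$ of $p$ have $\Delta_m=0$. Multiplying (13) by the product of the primes below $g$ therefore gives an integer divisible by $p$. Its absolute value is at most $2g\,4^g=n^{o(1)}<p$, so (13) is zero.

It follows that $k\mid\Delta_{kp}$ for each prime $k$ in the sum. Since $|\Delta_{kp}|<k$, all these differences vanish, and then $\Delta_p=0$. The two choices are therefore identical.

Hence $V$ takes at least $\prod_{m\text{ isolated}}w(m)=\exp((2+o(1))\Phi)$ values. ∎
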